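# Sharp rates for geometric PCA with stationary vector fields on an interval

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric PCA, proposed by Bigot, Gouet and López, registers a set of images and applies PCA to the deformation parameters. We determine its accuracy when the domain is an interval, the template is known and bi-Lipschitz, and the deformations are generated by stationary vector fields in a ball of $H^s$, $s>3/2$. We show that such a field, measured in $L^2$ or $H^1$, is a Hölder function of its time-one map, measured in $L^2$, with optimal exponent
$$\theta=\min\Big\{1-\frac{3}{2s},\ \frac{s-1}{s+1}\Big\}.$$
Given a spectral gap, the worst-case error of the first eigenvector computed from $n$ images at small noise level $\epsilon$ has exact order $n^{-1/2}+\epsilon^\theta$. This order is reached with independent Gaussian noise. No estimator improves on it when the noise is only assumed to have a bounded second moment.

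*Keywords:* Geometric PCA; Stationary vector fields; Logarithm of a diffeomorphism; Hölder stability; Lower bounds.

*AMS classifications:* Primary 62H25; secondary 62H35, 37E05.

## 1 Introduction

A common way to describe the shape of an image is to write it as a template deformed by $\exp v$, the time-one map of a stationary vector field $v$. Statistics are then computed on the fields, which belong to a linear space. Geometric PCA [BGL12] follows this plan: it estimates one field per image and diagonalizes the covariance of the estimates.

The analysis of template registration in [BGL12] assumes that the map from parameters to images has a continuous inverse. When the inverse is Lipschitz, it bounds the errors on eigenvalues and eigenvectors by a multiple of $n^{-1/2}+\epsilon^{1/2}$. These hypotheses are verified there for translations, whereas the experiments use stationary vector fields. It is also stated, without a lower bound, that consistency requires $\epsilon\to0$.

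The purpose of this paper is to find the best result of this kind for stationary vector fields. On an interval, we compute the exact Hölder exponent of the map $\exp v\mapsto v$ on Sobolev balls, with no assumption on the zeros of the fields or on the radius of the ball. The exponent changes form at $s=3$. For a known bi-Lipschitz template, it yields matching upper and lower bounds for geometric PCA. The restriction to an interval cannot simply be dropped: in higher dimension, different covariances can produce identical data.

### 1.1 PCA in a Sobolev space

Let $V$ be a bounded random element of $H^r(\mathbb R)$, equipped with its Fourier norm. Denote its covariance operator by $K$, with eigenvalues $\kappa_1\ge\kappa_2\ge\dots$, unit eigenvectors $\phi_j$ and gaps $g_j=\inf_{i\ne j}|\kappa_i-\kappa_j|$. Directions are compared through
$$\sin(u,v)=\inf_{b\in\mathbb R}\|u-bv\|_{H^r}/\|u\|_{H^r},$$
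which is a distance between lines. For any other covariance operator $\hat K$, the Weyl and Davis–Kahan inequalities [DK70] give
$$|\hat\kappa_j-\kappa_j|\le\|\hat K-K\|_{HS},\qquad g_j\sin(\hat\phi_j,\phi_j)\le 2\|\hat K-K\|_{HS},\tag{1.1}$$
where $HS$ denotes the Hilbert–Schmidt norm.

### 1.2 Organization of the paper

Section 2 states the stability theorem and relates it to earlier work. Section 3 gives the statistical rates and treats higher dimensions. Section 4 lists what remains open. The proofs are in the Appendix.

## 2 Stability of stationary vector fields

### 2.1 The optimal exponent

Let $\Omega=[0,1]$, $s>3/2$ and $\mu>0$. Set
$$\mathcal V=\{v\in H^s(\mathbb R): v=0\text{ outside }\Omega\},\qquad \mathcal V_\mu=\{v\in\mathcal V:\|v\|_{H^s}\le\mu\}.$$
The condition $s>3/2$ is exactly the one under which $\mathcal V$ embeds in $C^1$, as [BGL12] requires. The deformation operator is $\varphi(v,\cdot)=\exp v$. We distinguish the norm $H^s$ of the constraint from the norm $H^r$ in which PCA is performed.

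**Definition 2.1.** *The pair $(s,r)$ is admissible if $0\le r\le1$, or if $s\ge3$ and $1<r\le s$. Its exponent is*
$$\theta=\begin{cases}1-\dfrac{3}{2s},&3/2<s<3,\\[2mm] \dfrac{s-\max(r,1)}{s+1},&s\ge3.\end{cases}$$

From now on $(s,r)$ is admissible. Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $s,r,\mu$ and, in the statistical results, on the template.

**Theorem 2.1.** *(i) For all $u,v\in\mathcal V_\mu$,*
$$\|u-v\|_{H^r}\le C\,\|\exp u-\exp v\|_2^{\theta}.$$

*(ii) For every $\delta\in(0,1]$ there are smooth fields $u,v\in\mathcal V_\mu$ with $\|u\|_2,\|v\|_2\ge c$ such that*
$$\|\exp u-\exp v\|_2\le\delta\qquad\text{and}\qquad\inf_{b\in\mathbb R}\|u-bv\|_{H^r}\ge c\,\delta^\theta .$$

The exponent is constant for $0\le r\le1$. Thus, in the worst case, a field is as hard to recover as its derivative. For $s\ge3$, the second-order inner product ($r=2$) used in the experiments of [BGL12] has exponent $(s-2)/(s+1)$.

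### 2.2 Origin of the two regimes

We describe the extremal examples informally. Multiplying a field by a factor which is 1-periodic in the time of its own flow can leave the time-one map unchanged. Such a wave cannot extend to the zeros of a smooth field, so it must be switched on and off. It is cheapest to do this where the field has a small size $a$. The flow then carries the wave, with the same relative amplitude $\eta$, to a region where the field has size of order one.

- If the switching takes place near a simple zero, smoothness allows $\eta\asymp a^{s-3/2}$, and the time-one map changes by $a^s$ in $L^2$.
- If it is spread over a plateau of fixed length, smoothness allows $\eta\asymp a^{s-1}$, and the change is $a^{s+1}$.

The first construction is more effective for $s<3$ and the second for $s>3$. Theorem 2.1(i) says that no other configuration does better.

### 2.3 Related work

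Statistics on stationary vector fields go back to [ACPA06]. Szekeres [Sze58] and Kopell [Kop70] proved that a $C^2$ diffeomorphism of a half-open interval without interior fixed point has a unique $C^1$ generator. Yoccoz [Yoc95] proved that this generator depends continuously on the diffeomorphism, from $C^2$ to $C^1$. Explicit bounds near the identity are given in [Eyn09]. Reconstruction through Julia's equation, including its stability, is studied in [AAC+20]. We know of no earlier determination of the modulus of continuity on a Sobolev ball.

The idea of creating a perturbation where the flow is slow and transporting it to where the flow is fast is due to Sergeraert [Ser77]; see also [EB19]. He used it to construct a generator which is not $C^2$. Our examples are quantitative versions of this idea, with the wave switched off again. Perturbations hidden by a fixed time step also appear in the lower bounds for differential equations of [SS24]. The main new argument here is the matching upper bound.

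For deformable models, lower bounds for finite-dimensional parameters are proved in [BC11], and the bias of template estimation at fixed noise is analyzed in [DATP17, MHP17]. Our lower bound for the eigenvector uses a change of measure in the spirit of [BL96].

## 3 Rates of geometric PCA in statistical deformable models

Consider the model
$$Y_i=f^*\circ\exp(-V_i)+\epsilon W_i,\qquad i=1,\dots,n,\tag{3.1}$$
where

- the template $f^*:\Omega\to\mathbb R$ is known and bi-Lipschitz, that is, $|f^*(x)-f^*(y)|\asymp|x-y|$;
- the pairs $(V_i,W_i)$ are independent copies of a random element $(V,W)$ of $\mathcal V_\mu\times L^2(\Omega)$, with $\mathbb EV=0$;
- $0<\epsilon\le1$.

**Definition 3.1.** *The class $\mathcal A$ consists of the laws of $(V,W)$ for which $\mathbb E\|W\|_2^2\le1$. The subclass $\mathcal G$ consists of those for which $W$ is centered Gaussian, independent of $V$, with $\mathbb E\|W\|_2^2=1$. The classes $\mathcal A_\gamma$ and $\mathcal G_\gamma$ are obtained by also requiring $\kappa_1-\kappa_2\ge\gamma$.*

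The class $\mathcal G$ has the noise assumptions of [BGL12]. Throughout, $\gamma>0$ is a fixed, sufficiently small constant.

### 3.1 Case of template registration

Template registration sets $\hat V_i=T(Y_i)$, where $T$ is any measurable selection
$$T(y)\in\arg\min_{v\in\mathcal V_\mu}\|y\circ\exp v-f^*\|_2 .$$
Such a selection exists because $\mathcal V_\mu$ is compact in $C^1$ and the criterion is jointly continuous. Geometric PCA returns the eigenvalues $\hat\kappa_j$ and eigenvectors $\hat\phi_j$ of the empirical covariance $\hat K_n$ of the $\hat V_i$ in $H^r$. Write $\bar d^2(\hat{\mathbf V},\mathbf V)=\frac1n\sum_i\|\hat V_i-V_i\|_{H^r}^2$.

**Theorem 3.1.** *In model (3.1), for all $n$ and $\epsilon$,*
$$\sup_{\mathcal A}\mathbb E\,\bar d^2(\hat{\mathbf V},\mathbf V)\le C\epsilon^{2\theta}\qquad\text{and}\qquad\inf_{\tilde{\mathbf V}}\sup_{\mathcal G}\mathbb E\,\bar d^2(\tilde{\mathbf V},\mathbf V)\ge c\,\epsilon^{2\theta},$$
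*where the infimum is over all estimators based on $Y_1,\dots,Y_n$.*

**Theorem 3.2.** *In model (3.1), for every law in $\mathcal A$ and every $j$,*
$$\mathbb E|\hat\kappa_j-\kappa_j|+g_j\,\mathbb E\sin(\hat\phi_j,\phi_j)\le C\,(n^{-1/2}+\epsilon^\theta).$$
*Conversely, there is $\epsilon_0>0$ such that, for all $n$ and all $\epsilon\le\epsilon_0$,*
$$\sup_{\mathcal G_\gamma}\mathbb E\sin(\hat\phi_1,\phi_1)\ge c\,(n^{-1/2}+\epsilon^\theta).$$
*This lower bound remains valid, with $c$ and $\epsilon_0$ depending also on $A$, if $T$ is replaced by any measurable map $L^2(\Omega)\to\mathcal V_\mu$ such that*
$$\mathbb E\|T(f^*\circ\exp(-z)+\epsilon W)-z\|_{H^r}^2\le A\epsilon^{2\theta}\tag{3.2}$$
*for every $z\in\mathcal V_\mu$ and every Gaussian noise allowed in $\mathcal G$.*

**Remark 3.1.** For $r<s$, the two laws which give the term $\epsilon^\theta$ depend on $\epsilon$ but not on $n$. Hence, at each small fixed noise level, geometric PCA is inconsistent under some Gaussian model. This proves, in the present setting, the necessity of $\epsilon\to0$ asserted in [BGL12].

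### 3.2 Case of arbitrary estimators

**Theorem 3.3.** *In model (3.1), for all $n$ and $\epsilon$, with infima over all estimators,*
$$\inf_{\tilde\phi}\sup_{\mathcal A_\gamma}\mathbb E\sin(\tilde\phi,\phi_1)\ge c\,(n^{-1/2}+\epsilon^\theta),$$
$$\inf_{\tilde\phi}\sup_{\mathcal G_\gamma}\mathbb E\sin(\tilde\phi,\phi_1)\ge c\,\big(n^{-1/2}+(\epsilon/\sqrt n)^\theta\big).$$

Geometric PCA is therefore minimax for the first eigenvector over $\mathcal A_\gamma$.

**Remark 3.2.** In [BGL12] the same norm serves for the constraint and for PCA. For $s\ge3$, this is our case $r=s$, in which $\theta=0$. No estimator is then uniformly consistent over $\mathcal G_\gamma$, even when $n\to\infty$ and $\epsilon\to0$.

### 3.3 Higher dimensions

Define $\mathcal V_\mu$ in the same way for vector fields on $[0,1]^d$. Closed orbits make $\exp$ non-injective, as in the classical example on the circle [Mil84]. Combining that example with the interpolating vector fields of [GV18] gives the size of the ambiguity.

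**Proposition 3.1.** *Let $d\ge2$ and let $s>d/2+1$ be an integer. For $0<\mu\le1$,*
$$\sup\{\|u-v\|_2:\ u,v\in\mathcal V_\mu,\ \exp u=\exp v\}\asymp\mu^{s+1},$$
*with constants depending only on $d$ and $s$. The lower bound is given by two fields which are not collinear.*

For these two fields, the symmetric laws on $\{\pm u\}$ and on $\{\pm v\}$ have different first eigenvectors. They produce the same data, whatever the template.

## 4 Conclusion and discussion

For Sobolev balls of stationary vector fields on an interval, the Lipschitz inverse assumed in [BGL12] must be replaced by a Hölder inverse. With a known bi-Lipschitz template, its exponent determines the worst-case error of both registration and geometric PCA.

Some questions remain open. Under independent Gaussian noise, we have found the rate of geometric PCA but not the minimax rate over all estimators of $\phi_1$. A procedure which pools the images before registration might be faster, within the limit set by Theorem 3.3. We also give no upper bound for groupwise registration or non-monotone templates, and no sharp exponent when $s<3$ and $r>1$.

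## A Preliminary technical results

For $u,v\in\mathcal V_\mu$, let $G_t$ and $F_t$ be their respective flows, and put
$$h=u-v,\qquad\Delta=G_1-F_1.$$
Let $\alpha=\min(1/2,s-3/2)$. By Sobolev embedding, a constant $M\ge1$ bounds $|u|,|v|,|u'|,|v'|$ and the $\alpha$-Hölder constants of $u',v'$. We use the identities
$$F_t'(x)=e^{\int_0^tv'(F_\tau x)d\tau},\qquad v(F_tx)=F_t'(x)v(x),\qquad F_1x-x=v(x)\int_0^1F_t'(x)\,dt,\tag{A.1}$$
and their analogues for $u$.

On intervals we use Sobolev–Slobodeckij norms, with top-order seminorm $|\cdot|_s$. The sum of their squares over intervals with bounded overlap is at most a multiple of the squared norm on $\mathbb R$.

**Lemma A.1.** *Suppose that $\|\Delta\|_2\le\delta$, where $\delta>0$.*

*(i) We have $|v|\lesssim|u|+\delta^{2/3}$. There is $C_0$ such that $v(x)/u(x)\asymp1$ whenever $|u(x)|\ge C_0\delta^{2/3}$.*

*(ii) We have $\|G_{-1}-F_{-1}\|_2\asymp\|\Delta\|_2$.*

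*(iii) We have $\Delta(x)=\int_0^1F_{1-t}'(G_tx)\,h(G_tx)\,dt$.*

*Proof.* Since $\Delta$ has bounded Lipschitz constant, $\|\Delta\|_\infty^3\lesssim\|\Delta\|_2^2$. By (A.1), $\Delta=b_1u-b_2v$ with functions $b_1,b_2$ taking values in $[e^{-M},e^M]$. This gives (i).

For $y=G_1x$, we have $|F_{-1}y-G_{-1}y|=|F_{-1}(G_1x)-F_{-1}(F_1x)|\asymp|\Delta(x)|$. A change of variable gives (ii).

Part (iii), the Alekseev–Gröbner formula, follows by differentiating $F_{1-t}(G_tx)$ in $t$. $\square$

The next lemma controls $h$ at the scale of one step of the flow.

**Lemma A.2.** *Let $A\ge1$ and $0<\ell\le A$. Let $I\subset J$ be intervals such that $|I|\ge\ell/A$, $|J|\le A\ell$, $G_t(I)\subset J$ for $0\le t\le1$, and $|u|+|v|\le A\ell$ on $J$. Fix $x_0\in I$, and set $\tilde h(y)=h(x_0+\ell y)/\ell$ on $\tilde J=(J-x_0)/\ell$. Then, with a constant depending also on $A$,*
$$\|\tilde h\|_{H^s(\tilde J)}^2\lesssim\ell^{-3}\|\Delta\|_{L^2(I)}^2+\ell^{2s-3}\|h\|_{H^s(J)}^2 .$$

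*Proof.* If $\ell$ is bounded below, the second term suffices. We may therefore assume that $\ell$ is small. Let $\tilde I$ and $\tilde G_t$ be the rescaled interval and flow. For $y\in\tilde I$, define
$$Lg(y)=\int_0^1F_{1-t}'\big(G_t(x_0+\ell y)\big)\,g(\tilde G_ty)\,dt .$$
The operator $L:L^2(\tilde J)\to L^2(\tilde I)$ is uniformly bounded. By Lemma A.1(iii), $\|L\tilde h\|_{L^2(\tilde I)}^2=\ell^{-3}\|\Delta\|_{L^2(I)}^2$.

All trajectories involved stay within $O(\ell)$ of $x_0$. Hence (A.1) gives
$$F_{1-t}'\big(G_t(x_0+\ell y)\big)=e^{(1-t)v'(x_0)}+O(\ell^\alpha),\qquad\tilde G_ty=\tilde G_t0+e^{tu'(x_0)}y+O(\ell^\alpha).$$
On polynomials of degree less than $s$, the operator $L$ is thus within $O(\ell^\alpha)$ of an operator which is triangular in the monomial basis. The latter has bounded entries, and its diagonal entries
$$\int_0^1e^{(1-t)v'(x_0)+jtu'(x_0)}dt$$
are bounded below. For small $\ell$, every such polynomial $q$ therefore satisfies $\|q\|_{H^s(\tilde J)}\lesssim\|Lq\|_{L^2(\tilde I)}$.

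By Poincaré's inequality, we can choose $q$ with $\|\tilde h-q\|_{H^s(\tilde J)}\lesssim|\tilde h|_s$. It follows that $\|\tilde h\|_{H^s(\tilde J)}\lesssim\|L\tilde h\|_{L^2(\tilde I)}+|\tilde h|_s$. Finally, $|\tilde h|_s^2=\ell^{2s-3}|h|_s^2$, where the seminorms are taken on $\tilde J$ and $J$. $\square$

We now construct the waves of Section 2.2.

**Lemma A.3.** *Let $v\in C_c^\infty(0,1)$, and let $U$ be a component of $\{v>0\}$ containing $1/2$. Let $\beta\in C_c^\infty(U)$ take values in $[0,1]$. Assume that $|v^{(j)}|\le C_j$ and $|\beta^{(j)}|\le C_jv^{-j}$ on $U$, for all $j\ge0$. Define on $U$*
$$\tau(x)=\int_{1/2}^x\frac{dy}{v(y)},\qquad\sigma=\tau+\eta\beta\sin2\pi\tau,\qquad u=1/\sigma',$$
*and put $u=v$ elsewhere. For small $\eta>0$, the field $u$ is smooth and*
$$|h^{(j)}|\lesssim\eta\,v^{1-j}\mathbf 1_{\operatorname{supp}\beta},\qquad|\Delta(x)|\lesssim\eta\,|v(x)|\,|\beta(F_1x)-\beta(x)| .$$
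*The threshold for $\eta$ and the constants depend only on the sequence $(C_i)$ and, in the first bound, on $j$.*

*Proof.* We have
$$u=\frac{v}{1+\eta g},\qquad g=v\beta'\sin2\pi\tau+2\pi\beta\cos2\pi\tau .$$
Since $\tau^{(j)}=O(v^{-j})$ for $j\ge1$, the product and chain rules give $g^{(j)}=O(v^{-j})$. The first bound follows from $h=-\eta vg/(1+\eta g)$ and $v^{(i)}=O(v^{1-i})$.

Outside $U$ the flows coincide. On $U$, we have $\tau(F_1x)=\tau(x)+1$ and $\sigma(G_tx)=\sigma(x)+t$. Thus
$$t_x:=\sigma(G_1x)-\sigma(F_1x)=-\eta\big(\beta(F_1x)-\beta(x)\big)\sin2\pi\tau(x).$$
Now $G_1x=G_{t_x}(F_1x)$ with $|t_x|\le1$, and $u'$ is bounded. Therefore $|\Delta(x)|\lesssim|t_x|\,u(F_1x)\lesssim|t_x|\,v(x)$. $\square$

## B Proofs of main results

### B.1 Proof of Theorem 2.1(i)

It suffices to treat $r=1$. Smaller values of $r$ follow at once, and larger ones by interpolation with $\|h\|_{H^s}\le2\mu$. We may also assume that $\|\Delta\|_2\le\delta$, with $\delta>0$ smaller than a suitable constant. Put
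$$p=\min\Big\{s-1,\frac{4s-6}{3}\Big\},\qquad\lambda=\delta^{1/(p+2)} .$$
Then $\theta=p/(p+2)$ and $\lambda^{-4}\delta^2=\lambda^{2p}=\delta^{2\theta}$. We must show that $\|h\|_{H^1}^2\lesssim\lambda^{2p}$.

*Step 1: the slow region.* Cover $\{x\in\Omega:|u(x)|\le e^M\lambda\}$ by the intervals $I=[j\lambda,(j+1)\lambda]$ which meet it. For each of them, a concentric interval $J$ of length $C\lambda$ contains $G_t(I)$ for $0\le t\le1$. Since $\delta^{2/3}\le\lambda$, Lemma A.1(i) gives $|u|+|v|\lesssim\lambda$ on $J$. Lemma A.2 with $\ell=\lambda$ yields
$$\|h\|_{H^1(I)}^2\lesssim\lambda^{-2}\|\Delta\|_{L^2(I)}^2+\lambda^{2s-2}\|h\|_{H^s(J)}^2 .$$
The intervals $J$ have bounded overlap, so
$$\int_{|u|\le e^M\lambda}(h^2+h'^2)\lesssim\lambda^{-2}\delta^2+\lambda^{2s-2}\lesssim\lambda^{2p}.\tag{B.1}$$

*Step 2: time coordinates.* Parametrize each component $U$ of $\{u\ne0\}$ by an orbit $x(t)$, $t\in\mathbb R$, of $u$. Its speed $\rho(t)=|u(x(t))|$ satisfies
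$$\rho\le M,\qquad\rho(t')\le e^{M|t'-t|}\rho(t),\qquad\sum_U\int_{\mathbb R}\rho\,dt\le1.\tag{B.2}$$
Let $I_t=x([t,t+1])$ and $J_t=x([t,t+2])$, and set
$$D(t)=\|\Delta\|_{L^2(I_t)}^2,\qquad\Gamma(t)=\|h\|_{H^s(J_t)}^2 .$$
Clearly $D(t)\le\delta^2$, and Fubini's theorem gives
$$\sum_U\int D\,dt\le\delta^2,\qquad\sum_U\int\Gamma\,dt\lesssim1.\tag{B.3}$$

Call $t$ *regular* if $\rho(t)\ge e^{2M}C_0\delta^{2/3}$. For such $t$, we have $v/u\asymp1$ on $J_t$, and we can define
$$w(\tau)=\frac hv(x(\tau))\quad\text{on }[t,t+2],\qquad m(\tau)=\int_\tau^{\tau+1}w\quad\text{on }[t,t+1].$$
We claim that, at every regular time,
$$\|m\|_{L^2(t,t+1)}^2\lesssim\rho(t)^{-3}D(t),\qquad\|w\|_{H^s(t,t+2)}^2\lesssim Q(t),\tag{B.4}$$
where $Q=\rho^{-3}D+\rho^{2s-3}\Gamma$.

For the first bound, write $x=x(\tau)$. Since $w=u/v-1$,
$$m(\tau)=\int_x^{G_1x}\frac{dy}{v(y)}-1=\int_{F_1x}^{G_1x}\frac{dy}{v(y)} .$$
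We have $|v|\asymp\rho(t)$ on the segments from $x$ to $F_1x$ and from $x$ to $G_1x$. Hence $|m(\tau)|\lesssim|\Delta(x(\tau))|/\rho(t)$. Squaring and changing variable proves the bound.

For the second, apply Lemma A.2 to $I_t\subset J_t$, with $\ell=\rho(t)$ and $x_0=x(t)$. It gives $\|\tilde h\|_{H^s}^2\lesssim Q(t)$. Rescale $u,v$ in the same way as $h$. Since $s>3/2$, the fields $\tilde u,\tilde v$ are bounded in $H^s(\tilde J_t)$. They are bounded away from zero, so their reciprocals are also bounded in this algebra. In particular, $\|\tilde h/\tilde v\|_{H^s}^2\lesssim Q(t)$. The change of variable $y\mapsto\tau$ has derivative $1/\tilde u$, so it is uniformly bi-Lipschitz and bounded in $H^{s+1}$. It therefore preserves $H^s$ norms up to constants, which proves (B.4).

*Step 3: resonant coefficients.* Fix $\psi\in C_c^\infty(0,1)$ with integral one, and let $\chi(y)=\int_{y-1}^y\psi$. Then $\chi\in C_c^\infty(0,2)$ and $\chi(y)+\chi(y+1)=1$ on $[0,1]$. For regular $t$ and $k\in\mathbb Z$, set
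$$c_k(t)=\int w(\tau)\chi(\tau-t)e^{-2\pi ik\tau}d\tau .$$
These are the Fourier coefficients of the periodization of $w\,\chi(\cdot-t)$. Since $\dot m(\tau)=w(\tau+1)-w(\tau)$, this periodization equals
$$w(\tau)+\chi(\tau+1-t)\,\dot m(\tau)\qquad\text{for }\tau\in[t,t+1].\tag{B.5}$$
We also have $c_0(t)=\int\psi(\tau-t)m(\tau)\,d\tau$ and
$$\begin{aligned}\dot c_k(t)&=\int\dot m(\tau)\psi(\tau-t)e^{-2\pi ik\tau}d\tau\\&=-\int m(\tau)\big[\psi'(\tau-t)-2\pi ik\,\psi(\tau-t)\big]e^{-2\pi ik\tau}d\tau .\end{aligned}$$
Parseval's identity and (B.4) give, at every regular time,
$$\sum_k|k|^{2s}|c_k|^2\lesssim Q,\qquad|c_0|^2+\sum_{k\ne0}k^{-2}|\dot c_k|^2\lesssim\rho^{-3}D.\tag{B.6}$$

*Step 4: transport along the orbit.* Let $N(t)=\rho(t)/\lambda$. We claim that, whenever $\rho(t_1)\ge\lambda$,
$$\sum_{1\le|k|\le N(t_1)}k^2|c_k(t_1)|^2\lesssim\lambda^{2p}.\tag{B.7}$$

For each $k$ in the sum, choose the interval $Z_k$ with right endpoint $t_1$ such that
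$$\int_{Z_k}\rho^{-3}dt=B_k:=(|k|\lambda)^{-4}.$$
This is possible because $\rho\le M$. Note that $Z_k\subset Z_1$. Since $B_k\ge\rho(t_1)^{-4}\ge M^{-1}\rho(t_1)^{-3}$, (B.2) implies $|Z_k|\gtrsim1$. Using (B.2) again,
$$\sup_{Z_k}\rho^{-q}\lesssim\int_{Z_k}\rho^{-q}dt\qquad\text{for }q\in\{3,\,2s-3\}.\tag{B.8}$$
In particular, $\rho\gtrsim\lambda^{4/3}$ on $Z_1$. As $p>0$, the ratio $\lambda^{4/3}/\delta^{2/3}$ tends to infinity when $\delta\to0$. All times in $Z_1$ are therefore regular.

Next we show that
$$S_k:=\int_{Z_k}\rho^{3-2s}dt\gtrsim B_k^{p/2}=(|k|\lambda)^{-2p}.\tag{B.9}$$
If $s\ge3$, Hölder's inequality and (B.2) give
$$B_k\le S_k^{2/(s-1)}\Big(\int\rho\,dt\Big)^{(s-3)/(s-1)}\le S_k^{2/(s-1)}.$$
If $s<3$, (B.8) gives
$$B_k\le S_k\sup_{Z_k}\rho^{-(6-2s)}\lesssim S_k^{3/(2s-3)}.$$
In both cases the last exponent is $2/p$, which proves (B.9).

For $t\in Z_k$, the Cauchy–Schwarz inequality yields
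$$|c_k(t_1)|^2\le2|c_k(t)|^2+2B_k\int_{Z_k}\rho^3|\dot c_k|^2 .$$
Average over $t$ with the probability density $\rho^{3-2s}/S_k$, and multiply by $k^2$:
$$k^2|c_k(t_1)|^2\le\frac{2k^2}{S_k}\int_{Z_k}\rho^{3-2s}|c_k|^2+2\lambda^{-4}\int_{Z_1}\rho^3k^{-2}|\dot c_k|^2 .$$
By (B.6) and (B.3), the second terms have sum at most $C\lambda^{-4}\delta^2=C\lambda^{2p}$.

For the first terms, use (B.6) to write $|k|^{2s}|c_k|^2=a_kQ$, with $a_k(t)\ge0$ and $\sum_ka_k(t)\lesssim1$. Then (B.8) and (B.9) give
$$\begin{aligned}\frac{k^2}{S_k}\int_{Z_k}\rho^{3-2s}|c_k|^2&\lesssim|k|^{2-2s}\Big(\sup_{Z_k}\rho^{-3}D+\frac1{S_k}\int_{Z_1}a_k\Gamma\Big)\\&\lesssim|k|^{2-2s}\lambda^{-4}\delta^2+|k|^{2(p+1-s)}\lambda^{2p}\int_{Z_1}a_k\Gamma .\end{aligned}$$
We have $\sum_{k\ne0}|k|^{2-2s}<\infty$ and $p+1-s\le0$. Summing over $k$ and using (B.3) proves (B.7).

*Step 5: the fast region.* Suppose that $\rho(t)\ge\lambda$, so that $t$ is regular and $N=N(t)\ge1$. By (B.4), $\|m\|_{H^{s+1}(t,t+1)}^2\lesssim Q$. Interpolation between $L^2$ and $H^{s+1}$ gives
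$$\|m\|_{H^2(t,t+1)}^2\lesssim N^4\rho^{-3}D+N^{2-2s}Q .$$
By (B.6), the same expression bounds $|c_0|^2+\sum_{|k|>N}k^2|c_k|^2$. Combining these bounds with (B.5) and (B.7), we obtain
$$\rho(t)\|w\|_{H^1(t,t+1)}^2\lesssim\rho(t)\lambda^{2p}+\lambda^{-4}D(t)+\lambda^{2s-2}\Gamma(t).$$

Along the orbit, $h=vw$ and $h'=v'w+(v/u)\dot w$. Moreover, $\rho(\tau)>e^M\lambda$ implies $\rho\ge\lambda$ on $[\tau-1,\tau]$. By Fubini's theorem, (B.2) and (B.3),
$$\int_{|u|>e^M\lambda}(h^2+h'^2)\lesssim\sum_U\int_{\rho\ge\lambda}\rho(t)\|w\|_{H^1(t,t+1)}^2dt\lesssim\lambda^{2p}.$$
Together with (B.1), this completes the proof. $\square$

### B.2 Proof of Theorem 2.1(ii)

It suffices to consider small $\delta$. We apply Lemma A.3 to two families indexed by a small parameter $a$. In both, the hypotheses of the lemma hold uniformly in $a$.

*Case $s\ge3$.* Fix nonnegative $\chi_0,\chi_1\in C_c^\infty(0,1)$ with $H^s$ norms at most $\mu/4$, such that

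- $\chi_0$ is a positive constant on $[0.1,0.9]$;
- $\chi_1$ is supported in $[0.4,0.6]$ and is a positive constant on $[0.45,0.55]$.

Put $v=a\chi_0+\chi_1$. Fix $\beta$ supported in $(0.1,0.9)$ and equal to one on $[0.2,0.8]$.

Since $v\gtrsim a$ on $\operatorname{supp}\beta$, we have $\|h\|_{H^j}\lesssim\eta a^{1-j}$ for integers $j\ge1$. By interpolation, $\|h\|_{H^s}\lesssim\eta a^{1-s}$. Thus $u\in\mathcal V_\mu$ if $\eta=c\,a^{s-1}$ with $c$ small.

If $\beta(F_1x)\ne\beta(x)$, the segment $[x,F_1x]$ meets $\operatorname{supp}\beta'$, where $v\asymp a$. Then $v(x)\lesssim a$ and $|F_1x-x|\lesssim a$. It follows that
$$\|\Delta\|_2\lesssim\eta a^2\lesssim a^{s+1}.$$
Take $a$ to be a small multiple of $\delta^{1/(s+1)}$.

*Case $s<3$.* Fix $v\in C_c^\infty(0,1)\cap\mathcal V_{\mu/2}$ which is positive on $U=(1/4,3/4)$, has simple zeros at both endpoints of $U$, and is constant on $[0.45,0.55]$. Let $\zeta$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
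$$\beta(x)=\zeta\Big(\frac{x-1/4}{a}\Big)\,\zeta\Big(\frac{3/4-x}{a}\Big).$$

A smooth dyadic partition of unity writes $h=\sum_ih_i$, where $h_i$ is supported at distance $\asymp2^{-i}\gtrsim a$ from $\partial U$. There $v\asymp2^{-i}$, so $\|h_i\|_{H^j}\lesssim\eta\,2^{i(j-3/2)}$ for integers $j\ge0$. Interpolating and summing gives $\|h\|_{H^s}\lesssim\eta a^{3/2-s}$. Thus $u\in\mathcal V_\mu$ if $\eta=c\,a^{s-3/2}$ with $c$ small.

The function $\Delta$ is supported within $O(a)$ of $\partial U$, where $|v|\lesssim a$. Hence
$$\|\Delta\|_2\lesssim\eta a^{3/2}\lesssim a^s.$$
Take $a$ to be a small multiple of $\delta^{1/s}$.

*Separation.* In both cases, $v$ equals a constant $v_0\asymp1$ on $[0.45,0.55]$. On this interval,
$$u(x)=v_0-2\pi\eta v_0\cos\frac{2\pi(x-1/2)}{v_0}+O(\eta^2).$$
Therefore $\|u\|_2,\|v\|_2\gtrsim1$, and $\|u-bv\|_2\gtrsim\eta$ for every $b$. This proves the claim for $r\le1$.

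If $r>1$, we are in the first case. On $I=[0.2,0.4]$, the field $v$ is a constant of order $a$, and $u=v/(1+2\pi\eta\cos2\pi\tau)$. Let $z$ be $u-bv$ minus its mean on $I$. Then $\|z\|_{L^2(I)}\lesssim\eta a$ and $\|z'\|_{L^2(I)}\gtrsim\eta$. The inequality $\|z\|_{H^1}\lesssim\|z\|_{L^2}^{1-1/r}\|z\|_{H^r}^{1/r}$ on $I$ gives
$$\|u-bv\|_{H^r}\gtrsim\|z\|_{H^r(I)}\gtrsim\eta a^{1-r}\asymp\delta^{(s-r)/(s+1)}.\qquad\square$$

### B.3 Proof of the upper bounds in Theorems 3.1 and 3.2

Write $X_v=f^*\circ\exp(-v)$. By Lemma A.1(ii) and the assumption on $f^*$,
$$\|X_u-X_v\|_2\asymp\|X_{-u}-X_{-v}\|_2\asymp\|\exp u-\exp v\|_2 .\tag{B.10}$$
A change of variable shows that $\|y\circ\exp v-f^*\|_2\asymp\|y-X_v\|_2$. Comparing the minimizer $\hat V_i$ with $V_i$, we get $\|X_{\hat V_i}-X_{V_i}\|_2\lesssim\epsilon\|W_i\|_2$. Theorem 2.1(i) then gives
$$\|\hat V_i-V_i\|_{H^r}\lesssim(\epsilon\|W_i\|_2)^\theta .$$
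Jensen's inequality proves the upper bound of Theorem 3.1, and also (3.2).

Let $\tilde K_n$ be the empirical covariance of the $V_i$. All fields have $H^r$ norm at most $\mu$, and $\|y\otimes y-z\otimes z\|_{HS}\le(\|y\|+\|z\|)\|y-z\|$. Hence $\|\hat K_n-\tilde K_n\|_{HS}\lesssim\bar d(\hat{\mathbf V},\mathbf V)$. The variance formula for means of independent Hilbert-valued variables gives $\mathbb E\|\tilde K_n-K\|_{HS}\lesssim n^{-1/2}$. We conclude by (1.1). $\square$

### B.4 Proof of the lower bounds in Theorems 3.1 and 3.3

We use Le Cam's two-point bound [Tsy09, Chapter 2]. If two laws have Kullback–Leibler divergence at most $1/2$ and parameters at distance $d_0$, then any estimator has average risk $\gtrsim d_0$ and average squared risk $\gtrsim d_0^2$.

Given $\delta$, take $u,v$ from Theorem 2.1(ii) and put $e_\pm=X_{\pm u}-X_{\pm v}$. By (B.10), $\|e_\pm\|_2\lesssim\delta$. Let $\xi$ be a uniform random sign. Let $W$ be an independent centered Gaussian vector with covariance $\frac12\mathrm{Id}$ on a plane of $L^2(\Omega)$ containing $e_+$ and $e_-$. Define
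$$P_0:\ V=\xi v,\qquad P_1:\ V=\xi u .$$
Both laws belong to $\mathcal G_\gamma$. Their first eigenvectors are at distance $\sin(u,v)\gtrsim\delta^\theta$. Given $\xi$, the two laws of $Y$ are translates of one Gaussian law on an affine plane, with
$$\mathrm{KL}=\|e_\xi\|_2^2/\epsilon^2,\qquad\chi^2=\exp\big(2\|e_\xi\|_2^2/\epsilon^2\big)-1.\tag{B.11}$$

*Registration.* Take $\delta=c\epsilon$, and let $V$ be uniform on $\{\pm u,\pm v\}$. The other observations are independent of $(V_i,Y_i)$. Even if the sign of $V_i$ is revealed, (B.11) and Le Cam's bound give $\mathbb E\|\tilde V_i-V_i\|_{H^r}^2\gtrsim\epsilon^{2\theta}$. This completes Theorem 3.1.

*The term $(\epsilon/\sqrt n)^\theta$.* Take $\delta=c\epsilon/\sqrt n$, and apply Le Cam's bound to $n$ observations from $P_0$ or $P_1$.

*The term $\epsilon^\theta$ over $\mathcal A_\gamma$.* Take $\delta=c\epsilon$, so that $\|e_\pm\|_2\le\epsilon$. The pairs $(V,W)=(\xi v,e_\xi/\epsilon)$ and $(V,W)=(\xi u,0)$ have laws in $\mathcal A_\gamma$ and give identical observations.

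*The term $n^{-1/2}$.* In a fixed plane of $\mathcal V$ with $H^r$-orthonormal coordinates, take $z_\pm=R(\sqrt3/2,\pm1/2)$, with $R>0$ small enough that $z_\pm\in\mathcal V_\mu$. Let $V=\xi z_\pm$ with probabilities $(1\pm t)/2$, and use any fixed Gaussian noise allowed in $\mathcal G$. The covariance is
$$\frac{R^2}{4}\begin{pmatrix}3&\sqrt3\,t\\ \sqrt3\,t&1\end{pmatrix}.$$
Its gap is at least $R^2/2$, and its first eigenvector has angle $\frac12\arctan(\sqrt3\,t)$. For small $t$, the divergence between the samples with parameters $t$ and $0$ is $O(nt^2)$. Taking $t=c/\sqrt n$ completes Theorem 3.3. $\square$

### B.5 Proof of the lower bound in Theorem 3.2

Let $\mathcal R$ be the supremum to be bounded. Theorem 3.3 gives $\mathcal R\gtrsim n^{-1/2}$ and settles the case $\theta=0$. Assume that $\theta>0$.

Use $P_0,P_1$ from Section B.4 with $\delta=b\epsilon$, where $b$ is a small constant to be chosen. Constants below may depend on $A$ but not on $b$. Let $Z=T(Y)$, and let $K^{(j)}$ be its covariance under $P_j$.

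Let $\Lambda$ be the likelihood ratio of $(\xi,Y)$ under $P_1$ with respect to $P_0$. Then $\mathbb E_0[\Lambda\mid\xi]=1$, and $\mathbb E_0(\Lambda-1)^2\lesssim b^2$ by (B.11). Thus
$$\mathbb E_1Z-\mathbb E_0Z=\mathbb E_0\big[(\Lambda-1)(Z-\xi v)\big],$$
$$\mathbb E_1[Z\otimes Z]-\mathbb E_0[Z\otimes Z]=\mathbb E_0\big[(\Lambda-1)(Z\otimes Z-v\otimes v)\big].$$
The Cauchy–Schwarz inequality and (3.2) give
$$\|K^{(1)}-K^{(0)}\|_{HS}\lesssim b\,\epsilon^\theta,\qquad\|K^{(0)}-v\otimes v\|_{HS}\lesssim\epsilon^\theta .$$
For $\epsilon\le\epsilon_0$, the first gap of $K^{(0)}$ is therefore at least $\gamma/2$. Let $\phi^\circ$ be its first eigenvector.

Under $P_j$, the operator $\hat K_n$ is the empirical covariance of independent bounded copies of $Z$. Hence $\mathbb E_j\|\hat K_n-K^{(j)}\|_{HS}\lesssim n^{-1/2}$, and (1.1) yields
$$\mathbb E_j\sin(\hat\phi_1,\phi^\circ)\lesssim b\,\epsilon^\theta+n^{-1/2},\qquad j=0,1 .$$
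By the triangle inequality,
$$c\,(b\epsilon)^\theta\le\sin(u,v)\le\sin(u,\phi^\circ)+\sin(\phi^\circ,v)\le2\mathcal R+C\,(b\,\epsilon^\theta+n^{-1/2}).$$
Since $\theta<1$, we can fix $b$ such that $Cb\le cb^\theta/2$. Then $\epsilon^\theta\lesssim\mathcal R+n^{-1/2}\lesssim\mathcal R$. $\square$

## C Proof of Proposition 3.1

In this section constants depend only on $d$ and $s$.

*Upper bound.* Polynomial interpolation at $0,\dots,s$ and Taylor's formula provide numbers $a_j$ and a bounded function $k$ such that, for every smooth $g$,
$$g'(0)=\sum_{j=0}^sa_jg(j)+\int_0^sk(t)\,g^{(s+1)}(t)\,dt .$$
For smooth $v$, apply this to $g(t)=F_t(x)$, for which $g^{(s+1)}(t)=((v\cdot\nabla)^sv)(F_tx)$. The operator $v\cdot\nabla$ maps $H^j$ to $H^{j-1}$ with norm $O(\mu)$ for $1\le j\le s$. The Jacobians of $F_t$, $0\le t\le s$, are bounded above and below. Therefore
$$\Big\|v-\sum_{j=0}^sa_j(\exp v)^{\circ j}\Big\|_2\lesssim\mu^{s+1}.$$
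This extends to all $v\in\mathcal V_\mu$ by mollification. The sum depends only on $\exp v$, which proves the upper bound.

*Lower bound.* Let $\vartheta\in\mathbb R/\mathbb Z$ be the angle in the first two coordinates around the center of the cube. Fix nonzero smooth rotation-invariant cutoffs $\zeta,\beta$ with values in $[0,1]$. Choose them supported inside the cube and away from the axis, with $\zeta=1$ on $\operatorname{supp}\beta$. For an integer $N\ge1$, put
$$v=N^{-1}\zeta\,\partial_\vartheta,\qquad u=\frac{v}{1+\eta\beta\cos2\pi N\vartheta},\qquad\eta=cN^{-s}.$$
Both fields have $H^s$ norm $O(1/N)$, so they lie in $\mathcal V_\mu$ for a suitable $N\asymp1/\mu$.

On a circle where $\beta\ne0$, the field $u$ covers any arc of angular length $1/N$ in time
$$N\int_{\vartheta_0}^{\vartheta_0+1/N}(1+\eta\beta\cos2\pi N\vartheta)\,d\vartheta=1 .$$
On the other circles, $u=v$. Hence $\exp u=\exp v$. Finally, $\|u-v\|_2\asymp\eta/N\asymp\mu^{s+1}$, and the fields are not collinear because their ratio is not constant. $\square$

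## References

[AAC+20] D. G. Alfaro Vigo, A. C. Alvarez, G. Chapiro, G. Garcia-Mokina and C. G. T. A. Moreira. Solving the inverse problem for an ordinary differential equation using conjugation. arXiv:2004.00424, 2020.

[ACPA06] V. Arsigny, O. Commowick, X. Pennec and N. Ayache. A log-Euclidean framework for statistics on diffeomorphisms. *MICCAI*, LNCS 4190, 924–931, 2006.

[BC11] J. Bigot and B. Charlier. On the consistency of Fréchet means in deformable models for curve and image analysis. *Electron. J. Stat.*, 5:1054–1089, 2011.

[BGL12] J. Bigot, R. Gouet and A. López. Geometric PCA of images. Preprint, February 2, 2012.

[BL96] L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 24:2524–2535, 1996.

[DATP17] L. Devilliers, S. Allassonnière, A. Trouvé and X. Pennec. Template estimation in computational anatomy: Fréchet means in top and quotient spaces are not consistent. *SIAM J. Imaging Sci.*, 10, 2017. arXiv:1608.03703.

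[DK70] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 7:1–46, 1970.

[EB19] H. Eynard-Bontemps. Smooth times of a flow in dimension 1. arXiv:1905.07582, 2019.

[Eyn09] H. Eynard. A connectedness result for commuting diffeomorphisms of the interval. arXiv:0912.1464, 2009.

[GV18] V. Gelfreich and A. Vieiro. Interpolating vector fields for near identity maps and averaging. *Nonlinearity*, 31, 2018. arXiv:1711.01983.

[Kop70] N. Kopell. Commuting diffeomorphisms. In *Global Analysis*, Proc. Sympos. Pure Math. XIV, 165–184, 1970.

[MHP17] N. Miolane, S. Holmes and X. Pennec. Template shape estimation: correcting an asymptotic bias. *SIAM J. Imaging Sci.*, 10, 2017. arXiv:1610.01502.

[Mil84] J. Milnor. Remarks on infinite-dimensional Lie groups. In *Relativity, Groups and Topology II*, North-Holland, 1984.

[Ser77] F. Sergeraert. Feuilletages et difféomorphismes infiniment tangents à l'identité. *Invent. Math.*, 39:253–275, 1977.

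[SS24] C. Schötz and M. Siebel. Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993, 2024.

[Sze58] G. Szekeres. Regular iteration of real and complex functions. *Acta Math.*, 100:203–258, 1958.

[Tsy09] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[Yoc95] J.-C. Yoccoz. Centralisateurs et conjugaison différentiable des difféomorphismes du cercle. *Astérisque*, 231:89–242, 1995.
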